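# Exact Convergence of Overlapping Subspace Correction for Noisy $\ell^1$-$\ell^2$ Deblurring with Smoothed or Weakly Weighted Total Variation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Subspace correction methods for total variation (TV) minimization go back to [7, 8]. Hintermüller and Langer applied them to the $L^1$-$L^2$-TV model for mixed Gaussian and salt-and-pepper noise [9], and in [10] they replaced the local problems by surrogate functionals. Both papers bound the distance between an accumulation point and a minimizer, and the deblurring experiment in [10] suggests that this distance is zero.

No general principle guarantees this. Block methods reach a minimizer if the non-smooth term is separable [16] or admits a stable decomposition [14], but they can fail for TV [12]. Convergent methods have therefore been built on dual formulations; see, e.g., [5, 13].

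In deblurring, the $\ell^1$ data term is a second non-smooth and non-additive term. We show that it alone can stop the iteration, even when the overlap is proportional to the image size. Our main result is that *noise removes this obstruction*. For an image with $N^d$ pixels and a blur of range $r$, however ill-conditioned, we prove the following for the algorithms of [10].

1. Let TV be smoothed, and let each pixel be corrupted independently with probability $p>0$ and left out of the $\ell^1$ term, as in two-phase methods [2]. For large $N$, an overlap of order $(r/p)\log N$ gives, with high probability, convergence to the minimal energy for all data and initial guesses (Theorem 2). For $d\ge2$ and $p\le1/2$ this order is optimal over all blurs of range $r$ (Theorem 4).
2. If moreover the kernel is rational, the smooth part is strongly convex and the overlap is polylogarithmic, then the parallel algorithm with a fixed number of colours halves the energy error in polylogarithmically many iterations (Theorem 2).
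3. If no pixel is left out, the data carry Gaussian noise of any positive variance, and a Tikhonov term of any positive weight is present, then an overlap $C\log N$ gives convergence to the minimizer with high probability. This holds for smoothed TV of any weight. For $d=2$ and positive kernels it also holds for unsmoothed isotropic TV, provided its weight is below a threshold independent of $N$ (Theorem 3).

Unsmoothed TV of arbitrary weight is not covered, and our constants are not meant as practical parameter choices.

The results rest on a fact which appears to be new. After random deletion of any positive fraction of its rows, a banded matrix with independent rows has an *exact* right inverse of logarithmic bandwidth (Theorem 1). Finitely supported inverses were known for generic redundant filter banks [11]; here no genericity is needed. The proof combines the boundary-versus-volume count behind the Garden of Eden theorem [4], the rank bookkeeping of erasure decoding [1], and sprinkling from percolation theory. The norm of the inverse is controlled by a random uncertainty principle in the spirit of [3].

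## 2 Notations

Let $\Omega=\{1,\dots,N\}^d$ with $N\ge2$, and $H=\mathbb R^\Omega$. The mesh size is 1, $\|\cdot\|$ is the Euclidean or operator norm, and $e_x$ is the unit vector at $x$. We put $B_t(x)=\{y\in\Omega:|y-x|_\infty\le t\}$. The gradient $\nabla$ consists of forward differences, set to zero where they would leave $\Omega$. Gradients of functionals are denoted by a prime.

A matrix indexed by subsets of $\Omega$ has *range* $r$ if its $(x,y)$ entry vanishes for $|x-y|_\infty>r$. Throughout, $\Lambda\subset\Omega$, and $S:H\to\mathbb R^\Lambda$ has integer range $r\ge1$, linearly independent rows, and $\|S\|\le1$.

The main example is a *convolution*,
$$(Su)(j)=\sum_z k(z)u(j+z),\qquad j\in\Lambda=\{1,\dots,N-r\}^d,$$
where $N>2r$, the kernel $k\ne0$ is supported in $\{0,\dots,r\}^d$, and $\sum|k|\le1$. It is a *blur* if $k\ge0$ and $\sum k=1$. If $j$ and $z$ are the lexicographically largest points of the supports of $\mu\neq0$ and $k$, or both the smallest, then
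$$(S^*\mu)(j+z)=k(z)\mu(j)\ne0. \tag{1}$$
Hence the rows of every convolution are independent.

A set $Z\subset\Lambda$ is *$p$-random* if it contains each site independently with probability $p\in(0,1)$.

Let $\varphi:[0,\infty)\to[0,\infty)$ be convex, Lipschitz and not identically zero, with $\varphi(0)=0$. We write $\Phi(u)=\sum_x\varphi(|\nabla u(x)|)$. We call $\varphi$ *smooth* if $\varphi'$ is Lipschitz and $\varphi'(0)=0$; then $\Phi'$ is Lipschitz. Huber's function is smooth, whereas $\varphi(t)=\lambda t$ gives TV with weight $\lambda$.

## 3 Subspace Correction Approaches

Let $Z\subset\Lambda$ be a possibly empty set of discarded pixels, and let $A$ be $S$ with the rows in $Z$ deleted. We minimize $J=F+G$, where
$$F(u)=\alpha_T\|Tu-g_T\|^2+\gamma\|u\|^2+\Phi(u),\qquad G(u)=\alpha_S\|Au-g_S\|_1. \tag{2}$$
Here $T$ is linear, $\alpha_T>0$ and $\alpha_S,\gamma\ge0$. We assume that $J$ is coercive.

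Let $\Omega=\Omega_1\cup\dots\cup\Omega_D$, and let $V_i$ be the space of functions supported in $\Omega_i$. The decomposition has *overlap* $\rho$ if every $B_\rho(x)$ lies in some $\Omega_i$. Following [10], we fix $\delta>\|T\|^2$ and set
$$J^s(u,a)=J(u)+\alpha_T\big(\delta\|u-a\|^2-\|T(u-a)\|^2\big),\qquad P_i(a)=\operatorname*{arg\,min}_{u\in a+V_i}J^s(u,a).$$
With $L_i\ge1$ inner iterations, the alternating and the parallel algorithm are
$$u^{(n+1)}=P_D^{L_D}\circ\dots\circ P_1^{L_1}(u^{(n)}), \tag{3}$$
$$u^{(n+1)}=\frac1D\sum_{i=1}^DP_i^{L_i}(u^{(n)}). \tag{4}$$
For $D=2$ these are the algorithms of [10], written in terms of the full iterate. A set $\Omega_i$ may be a colour class of many windows more than $2r$ apart, whose local problems then decouple.

We call $u$ *stationary* if it minimizes $J$ on $u+V_i$ for every $i$. This is equivalent to $P_i(u)=u$ for every $i$.

**Proposition 1.** *The sequences in (3) and (4) are bounded, $J(u^{(n)})$ is nonincreasing, and every accumulation point is stationary.*

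*Proof.* Each $P_i$ is continuous, and
$$J(P_i(a))\le J(a)-\alpha_T(\delta-\|T\|^2)\|P_i(a)-a\|^2. \tag{5}$$
Hence the iteration map $\mathcal P$ of either algorithm is continuous and satisfies $J(\mathcal Pa)\le J(a)$, with equality only if all $P_i$ fix $a$. Equality holds at accumulation points, and boundedness follows from coercivity. $\square$

### 3.1 Local Inversion after Random Deletion

We say that $y\in\Lambda$ is *$b$-determined* by $Z$ if every $\mu\in\mathbb R^\Lambda$ with
$$\mu=0\text{ on }Z,\qquad S^*\mu=0\text{ on }B_b(y)$$
satisfies $\mu(y)=0$. This property depends only on $Z\cap B_{b+r}(y)$ and is preserved when $Z$ grows. Below, $C_d$ denotes a sufficiently large constant depending only on $d$.

**Proposition 2.** *If $Z$ is $p$-random and $b\ge C_d(r/p)\log^2(2r/p)$, then $y$ fails to be $b$-determined with probability at most $\exp(-2^{-14}pb/r)$.*

*Proof.* Let $K=\{\mu:S^*\mu=0\text{ on }B_b(y)\}$ and $m=\lfloor b/(2r)\rfloor$. Define cubes $Q_l=\Lambda\cap B_{2rl}(y)$ for $0\le l\le m$, and shells $\Gamma_l=Q_l\setminus Q_{l-1}$ for $l\geq1$. For a subspace $E\subset K$, let $\Delta_l(E)$ be the dimension of its restriction to $Q_l$; this is nondecreasing in $l$. Let $E(Z')$ be the subspace of elements vanishing on $Z'$.

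*Step 1: a shell determines its interior.* Suppose that $\mu\in K$ vanishes on $\Gamma_l$, and put $\tilde\mu=\mu1_{Q_{l-1}}$. On $B_{2rl-r}(y)$ we have $S^*\tilde\mu=S^*\mu=0$. Elsewhere $S^*\tilde\mu=0$ because $S$ has range $r$. The rows are independent, so $\tilde\mu=0$. Therefore
$$\Delta_l(E)=\dim(E|_{\Gamma_l}). \tag{6}$$

*Step 2: halving the dimension.* Let $0\le a<a'\le m$, let $M\geq1$ be an integer with $\Delta_{a'}(E)<2M$, and let $Z'$ be $q$-random with $q(a'-a)\ge2$. We claim that
$$\mathbb P\big(\Delta_a(E(Z'))\ge M\big)\le\exp\big(-Mq(a'-a)/8\big). \tag{7}$$

We inspect $M$ sites in each of $\Gamma_{a+1},\dots,\Gamma_{a'}$, one at a time, and call a site a hit if it lies in $Z'$. Let $E'$ consist of the elements of $E$ that vanish at the hits found so far. We stop if $\Delta_a(E')<M$.

Until then, (6) shows that the current shell has at least $M$ sites at which $E'$ does not vanish identically. Fewer than $M$ sites of this shell have been inspected, so we can choose an uninspected site of this kind. Conditionally on the past it is a hit with probability $q$, and a hit lowers $\Delta_{a'}(E')$ by one.

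Since $E(Z')\subset E'$, the event in (7) implies that all $M(a'-a)$ inspections take place and give fewer than $M$ hits. The corresponding binomial variable has mean at least $2M$, so Chernoff's bound gives (7).

*Step 3: iteration.* Let $s$ be the least integer with $2^s>(2b+1)^d$, so that $\Delta_m(K)<2^s$. With $t=pb/r$ we have $pm\ge t/4$ and $s\le1+d\log_2(3rt/p)$. Hence $pm\ge32s^2$ if $C_d$ is large. For $0\le i<s$ put
$$\theta_i=\max\Big\{\frac1{4s},\frac{2^{-i/2}}{16}\Big\},\qquad q_i=\theta_ip,\qquad m_i=\lceil\theta_im\rceil.$$
Then $\sum\theta_i\le1/2$, so $\sum q_i\le p$ and $\sum m_i\le m$. Moreover $q_im_i\ge2$ and $2^iq_im_i\ge pm/256$.

We may assume that $Z$ contains the union of independent $q_i$-random sets. Apply (7) successively for $i=s-1,\dots,0$, with $M=2^i$ and the $i$-th set, moving inward by $m_i$ shells each time. If every stage succeeds, then $\Delta_0(K(Z))=0$, that is, $y$ is $b$-determined. For large $C_d$, the probability that some stage fails is at most $se^{-pm/2048}\le e^{-pm/4096}\le e^{-2^{-14}t}$. $\square$

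**Theorem 1.** *Let $Z$ be $p$-random.*

1. *For $0<\varepsilon<1$ put*
$$b_\varepsilon=C_d\,\frac rp\Big(\log\frac N\varepsilon+\log^2\frac{2r}p\Big).$$
*With probability at least $1-\varepsilon$, every site is $b_\varepsilon$-determined and $A$ has a right inverse of range $b_\varepsilon$.*
2. *If $S$ is a convolution with rational kernel $k$, there are $C,a>0$, depending only on $d,k,p$, such that with probability at least $1-2/N$ the matrix $A$ has a right inverse whose range and norm are both at most $C\log^aN$.*

*Proof.* 1. Proposition 2 and a union bound show that all sites are $b$-determined for $b=b_\varepsilon$. For $y\notin Z$, the functional $\mu\mapsto\mu(y)$ then vanishes on the kernel of $\mu\mapsto(A^*\mu)|_{B_b(y)}$. Thus $\mu(y)=\langle A^*\mu,w_y\rangle$ for some $w_y$ supported in $B_b(y)$. This means $Aw_y=e_y$, and we take the $w_y$ as columns.

2. Let $\hat k(\omega)=\sum_z k(z)e^{-i\omega\cdot z}$. For $\tau<1$, the set $\{|\hat k|\le\tau\}$ in the torus has measure $O(\tau^c)$ for some $c>0$. This follows by induction on $d$. View $\hat k$ as a polynomial in $e^{-i\omega_d}$. Wherever its leading coefficient exceeds $\sqrt\tau$ in modulus, the bound $|\hat k|\le\tau$ forces $e^{-i\omega_d}$ to lie within $\tau^{1/(2r)}$ of one of at most $r$ roots.

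We can therefore choose $\tau$, with $1/\tau$ polylogarithmic in $N$, such that this set has normalized measure at most $\vartheta=p/(8(d+1)\log N)$. By averaging, some translate of the frequency grid $(2\pi/N)\mathbb Z^d$ contains at most $\vartheta N^d$ of its points.

The normalized exponentials with frequencies in that translate form an orthonormal basis of $\mathbb C^\Omega$. Let $\pi$ be the projection onto the span $U$ of those with $|\hat k|\le\tau$. Then $\|\pi e_x\|^2\le\vartheta$. For $\mu$ supported in $\Lambda$, the function $S^*\mu$ is the full convolution $k*\mu$, so $\|S^*\mu\|\ge\tau\|\mu-\pi\mu\|$.

We use the matrix Chernoff inequality [15]. If independent positive semidefinite $n\times n$ matrices have norm at most $\vartheta$ and their sum has mean $pI$, then the sum is at least $(p/2)I$ except with probability $ne^{-p/(8\vartheta)}$. Extend $Z$ to a $p$-random subset of $\Omega$, and apply this to $\sum_{x\in Z}(\pi e_x)(\pi e_x)^*$ on $U$. With probability at least $1-1/N$, every $\mu$ supported in $\Lambda\setminus Z$ satisfies
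$$\frac p2\|\pi\mu\|^2\le\sum_{x\in Z}|\pi\mu(x)|^2\le\|\mu-\pi\mu\|^2.$$
Consequently $AA^*\ge\zeta^2I$ with $\zeta^2=p\tau^2/3$.

Now take $b=b_{1/N}$ in part 1, and let $q$ be a common denominator of the entries of $k$. Each column $w_y$ solves an integer system with at most $V=(2b+1)^d$ unknowns, whose rows have norm at most $q$. By Cramer's rule and Hadamard's inequality, a basic solution has entries of modulus at most $q^V$. This gives a right inverse $W_1$ of range $b$ with $\|W_1\|\le N^dq^V$. Set
$$W=A^*\sum_{i=0}^{m-1}(I-AA^*)^i+W_1(I-AA^*)^m,\qquad m=\lceil\zeta^{-2}\log(N^dq^V)\rceil.$$
Then $AW=I$ and $\|W\|\le\zeta^{-1}+1$, and the range of $W$ is at most $b+2rm$. Both bounds are polylogarithmic in $N$. $\square$

### 3.2 Convergence Properties

A local right inverse yields a splitting along which $G$ is exactly additive. Rates then follow by stable-decomposition arguments of the kind used in [14]. Write $\mathcal E_n=J(u^{(n)})-\min J$, and let $R$ be the diameter of $\{J\le J(u^{(0)})\}$.

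**Proposition 3.** *Let $\varphi$ be smooth, and let $A$ have a right inverse $W$ of range $\rho-r$, where $\rho$ is the overlap. Put $\kappa=1+2\|W\|$. Then (3) and (4) satisfy*
$$\mathcal E_n\le\frac Cn\big(\kappa^2R^2+\alpha_S^2N^d+\mathcal E_0\big). \tag{8}$$
*If $F$ is strongly convex with modulus $\nu$, then (4) satisfies*
$$\mathcal E_{n+1}\le\big(1-C^{-1}\min\{1,\nu\kappa^{-2}\}\big)\mathcal E_n. \tag{9}$$
*Here $C$ depends only on $D$, the $L_i$, $\alpha_T$, $\delta$, a lower bound for $\delta-\|T\|^2$, and a Lipschitz constant $\beta$ of $F'$.*

*Proof.* Partition $\Omega$ into sets $\Omega_i^0$ such that $B_\rho(x)\subset\Omega_i$ for $x\in\Omega_i^0$. Let $E_i$ be multiplication by $1_{\Omega_i^0}$, and define
$$\Pi_i=WE_iA+(I-WA)E_i.$$
Then $\Pi_iH\subset V_i$, $\sum_i\Pi_i=I$ and $A\Pi_i=E_iA$. Hence, for all $u,v$,
$$\sum_i\big(G(u+\Pi_iv)-G(u)\big)=G(u+v)-G(u),\qquad\sum_i\|\Pi_iv\|^2\le\kappa^2\|v\|^2. \tag{10}$$
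Let $u^*$ be a minimizer.

For (4), put $u=u^{(n)}$ and $v=u^*-u$. For $0\le t\le1$ we have $J(P_i^{L_i}u)\le J^s(u+t\Pi_iv,u)$. We sum over $i$ and use convexity, the Lipschitz bound for $F'$ and (10). With $\beta_1=\beta/2+\alpha_T\delta$, this gives
$$D(\mathcal E_{n+1}-\mathcal E_n)\le-t\,\mathcal E_n+\beta_1\kappa^2t^2\|v\|^2.$$
Under strong convexity, $\|v\|^2\le2\mathcal E_n/\nu$, and $t=\min\{1,\nu/(4\beta_1\kappa^2)\}$ gives (9). In general, $t=\mathcal E_n/(2\beta_1\kappa^2R^2+\mathcal E_0)$ gives
$$\mathcal E_{n+1}^2\le K(\mathcal E_n-\mathcal E_{n+1}),\qquad K=C(\kappa^2R^2+\alpha_S^2N^d+\mathcal E_0). \tag{11}$$

For (3), put $u=u^{(n+1)}$ and $v=u^*-u$. Let $s$ be the total length of the inner steps of this sweep. By (5), $s^2\le C(\mathcal E_n-\mathcal E_{n+1})$. The result $u_i$ of the last inner step in $V_i$ satisfies $\|u_i-u\|\le s$ and, by optimality,
$$G(u_i+z)-G(u_i)+\langle F'(u_i),z\rangle\ge-2\alpha_T\delta s\|z\|\qquad(z\in V_i).$$
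Take $z=\Pi_iv$ and replace $u_i$ by $u$, using that $F'$ is $\beta$-Lipschitz and $G$ is $\alpha_SN^{d/2}$-Lipschitz. Summation with (10) gives $\mathcal E_{n+1}\le Cs(\kappa R+\alpha_SN^{d/2})$, which is again (11).

Finally, (11) implies $1/\mathcal E_{n+1}-1/\mathcal E_n\ge1/(K+\mathcal E_0)$ as long as $\mathcal E_{n+1}>0$. This proves (8). $\square$

Theorem 1 and Proposition 3 together give our first main result.

**Theorem 2.** *Let the set $Z$ of discarded pixels be $p$-random. The following statements hold simultaneously for all coercive functionals (2) with smooth $\varphi$, all decompositions with the stated overlap, and all initial guesses.*

1. *With probability at least $1-\varepsilon$, for overlap $b_\varepsilon+r$, the algorithms (3) and (4) satisfy $\mathcal E_n=O(1/n)$. In particular, all their accumulation points are global minimizers.*
2. *If $S$ is a convolution with rational kernel $k$, there are $C,a>0$, depending only on $d,k,p$, such that with probability at least $1-2/N$, for overlap $C\log^aN$, the conclusions of Proposition 3 hold with $\kappa\le C\log^aN$.*

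We turn to the case $Z=\emptyset$ and also allow $\varphi(t)=\lambda t$. The role of the deleted rows is now played by rows with nonzero residual.

Let $Q=F-\Phi$. For a stationary $u$ and each $i$ there are multipliers
$$\mu^i(j)\in\alpha_S\,\partial|\cdot|\big((Su-g_S)(j)\big),\qquad q^i(x)\in\partial[\varphi(|\cdot|)](\nabla u(x))$$
such that
$$Q'(u)+S^*\mu^i+\nabla^*q^i=0\quad\text{on }\Omega_i. \tag{12}$$
At the corner $(N,\dots,N)$, where $\nabla u$ always vanishes, we take $q^i=0$. Any other pixel $x$ is called *singular* if $\varphi(|\cdot|)$ is not differentiable at $\nabla u(x)$.

Given $Y\subset\Lambda$ and $b$, a site $y\in\Omega$ is *regular* if $B_{b+1}(y)$ contains no singular pixel and, in case $y\in\Lambda$, $y$ is $b$-determined by $Y$. We join irregular sites at distance at most $2r$ and call the resulting components *clusters*.

**Proposition 4.** *Let $u$ be stationary with $(Su)(j)\ne g_S(j)$ for all $j\in Y$. If the overlap is $\rho\ge b+2r$ and all clusters have diameter at most $\rho-b-2r$, then $u$ minimizes $J$.*

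*Proof.* Let $y$ be regular with $B_b(y)\subset\Omega_i\cap\Omega_l$. Then $q^i=q^l$ on $B_{b+1}(y)$ and $\mu^i=\mu^l$ on $Y$. By (12), $S^*(\mu^i-\mu^l)=0$ on $B_b(y)$. Hence the two pairs of multipliers agree at $y$, and we define $(\mu,q)$ at $y$ as their common value.

On each cluster we use the multipliers of one subdomain that contains the $(b+2r)$-neighbourhood of the cluster.

Equation (12) at $x$ involves only sites of $B_r(x)$, and these meet at most one cluster. If they meet one, then $(\mu,q)$ agrees on $B_r(x)$ with the multipliers chosen for that cluster. Otherwise it agrees there with those of any $\Omega_i\supset B_{b+r}(x)$. Thus $(\mu,q)$ satisfies (12) on all of $\Omega$, and $0\in\partial J(u)$. $\square$

**Theorem 3.** *Let $Z=\emptyset$, $T=S$, $\gamma>0$ and $g_S=g_T=g=g_0+\sigma\xi$. Here $\xi$ is standard Gaussian, $\sigma>0$, and $g_0$ is any vector independent of $\xi$, for instance a blurred image with salt-and-pepper noise. Assume one of the following.*

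1. *$\varphi$ is smooth.*
2. *$d=2$, $S$ is a blur whose kernel $k$ is positive on $\{0,\dots,r\}^2$, and $\varphi(t)=\lambda t$ with $\lambda\le\lambda_0$.*

*If the overlap is at least $C\log N$, then with probability at least $1-1/N$ both (3) and (4) converge to the minimizer of $J$ from every initial guess. The constants $C,\lambda_0>0$ depend only on $d,r,\alpha_S,\alpha_T,\gamma,\sigma$, and on the Lipschitz constant of $\varphi$ in case 1 or on $k$ in case 2.*

*Proof.* We condition on $g_0$. The minimizer is unique, so by Proposition 1 it suffices to show that every stationary point is a minimizer. In case 2 we assume $\lambda\le1$, and no constant below depends on $\lambda$.

*Step 1: rows that cannot be fitted.* Let $B=\alpha_TS^*S+\gamma I$, and let $\bar u=\alpha_TB^{-1}S^*g$ be the minimizer of $Q$. The multipliers in (12) are bounded, so $\|B(u-\bar u)\|_\infty\le C$ for every stationary $u$.

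The matrix $(I-B/(\alpha_T+\gamma))^i$ has range $2ri$ and norm at most $(\alpha_T/(\alpha_T+\gamma))^i$. Its absolute row sums exceed its norm by a factor of at most $(4ri+1)^{d/2}$. The Neumann series therefore bounds $B^{-1}$ on $\ell^\infty$, uniformly in $N$; cf. [6]. Thus
$$\|u-\bar u\|_\infty+\|S(u-\bar u)\|_\infty\le C_0. \tag{13}$$

The vector $S\bar u-g=-\gamma(\alpha_TSS^*+\gamma I)^{-1}g$ is Gaussian with covariance at least $\sigma_1^2I$, where $\sigma_1=\sigma\gamma/(\alpha_T+\gamma)$. On an enlarged probability space it equals $\sigma_1\xi'+\xi''$, with $\xi'$ standard Gaussian and independent of $\xi''$.

Given $\xi''$, the events $|(S\bar u-g)(j)|>C_0$ are independent, and each has probability at least $p=\mathbb P(\sigma_1|\xi'(j)|>C_0)>0$. By thinning we obtain a $p$-random set $Y$ on which they all occur. By (13), every stationary point satisfies $Su\ne g$ at each site of $Y$.

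In case 1 there are no singular pixels. By Theorem 1 with $\varepsilon=1/N$, all sites are regular for some $b=O(\log N)$, and Proposition 4 completes the proof. The remaining steps concern case 2.

*Step 2: comparison with the problem without TV.* Let $u^0$ minimize $Q+G$, and put $\psi(t)=\alpha_S|t|+\alpha_Tt^2$. There is a unique $m^0$ with
$$2\gamma u^0+S^*m^0=0,\qquad m^0\in\partial\psi(Su^0-g)\ \text{ componentwise}. \tag{14}$$
Let $u$ be stationary and $w=u-u^0$. We claim that if $\ell\ge r$, $\lambda\le1/\ell$ and the overlap is at least $2\ell$, then
$$\sum_{x\in B_\ell(y)}w(x)^2\le C_1\qquad\text{for all }y, \tag{15}$$
with $C_1$ independent of $\ell$.

Choose $\Omega_i\supset B_{2\ell}(y)$ and a $1/\ell$-Lipschitz cutoff $0\le\theta\le1$ that equals 1 on $B_\ell(y)$ and is supported in $B_{2\ell}(y)$. Put $m=\mu^i+2\alpha_T(Su-g)$. The bound (13) also holds for $u^0$, so $w$ and $m-m^0$ are uniformly bounded. Monotonicity of $\partial\psi$ gives $(m-m^0)(j)\,(Sw)(j)\ge0$.

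Subtracting (14) from (12) and testing with $\theta^2w$, we obtain
$$2\gamma\|\theta w\|^2\le-\langle m-m^0,S(\theta^2w)-\theta^2Sw\rangle+4\lambda\|\theta w\|_1.$$
For $|x-j|_\infty\le r$ we have $|\theta(x)^2-\theta(j)^2|\le(r/\ell)(2\theta(x)+r/\ell)$, and only $O(\ell^2)$ pairs contribute. The right-hand side is thus at most $C\ell^{-1}\|\theta w\|_1+C\le C\|\theta w\|+C$, where we used $d=2$. This proves (15).

*Step 3: $u^0$ is rarely almost flat.* For $x\ne(N,N)$ fix a forward neighbour $x^+\in\Omega$, and put $c_x=S(e_{x^+}-e_x)$. Since $k$ is positive and $N>2r$, the two columns have different supports. Hence $\|c_x\|\ge\min k>0$. We claim that if $c_{x_1},\dots,c_{x_n}$ have disjoint supports, then for all $\eta>0$
$$\mathbb P\big(|u^0(x_i^+)-u^0(x_i)|\le2\eta\text{ for all }i\big)\le(C_2\eta)^n. \tag{16}$$

By (14), $-g=\Theta'(m^0)$ for the convex function $\Theta(m)=\|S^*m\|^2/(4\gamma)+\sum_j\psi^*(m(j))$. Its gradient is Lipschitz with constant $\beta_0=1/(2\gamma)+1/(2\alpha_T)$. By cocoercivity, data $g,\tilde g$ with multipliers $m^0,\tilde m^0$ satisfy
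$$-\langle g-\tilde g,m^0-\tilde m^0\rangle\ge\beta_0^{-1}\|g-\tilde g\|^2.$$

Let $t\in\mathbb R^n$ be the coordinates of $g$ along the orthonormal vectors $c_{x_i}/\|c_{x_i}\|$, and condition on the orthogonal component of $g$. Define
$$h_i(t)=-\frac{\langle c_{x_i},m^0\rangle}{\|c_{x_i}\|}=\frac{2\gamma\,(u^0(x_i^+)-u^0(x_i))}{\|c_{x_i}\|}.$$
The preceding inequality gives $\|t-\tilde t\|\le\beta_0\|h(t)-h(\tilde t)\|$. The event in (16) therefore confines $t$ to a set of volume at most $(8\beta_0\gamma\eta/\min k)^n$. The density of $t$ is at most $(2\pi\sigma^2)^{-n/2}$, and (16) follows.

*Step 4: clusters are small.* Let $b$ be a large integer, and put $s=2(b+r+2)$ and $s'=s+2r$. An *$n$-chain* is a sequence of $n$ sites with pairwise distances greater than $s$ and consecutive distances at most $s'$. There are at most $N^2(2s'+1)^{2n}$ such chains.

A cluster of diameter at least $ns'$ contains an $n$-chain. To find it, follow a path between two extreme points of the cluster, and let $y_{i+1}$ be the successor of the last path point within distance $s$ of $y_i$.

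A singular pixel has $u(x^+)=u(x)$. Hence every irregular site $y$ is of at least one of three types:

- (a) $y\in\Lambda$ is not $b$-determined by $Y$;
- (b) $|u^0(x^+)-u^0(x)|\le2\eta$ for some $x\in B_{b+1}(y)$;
- (c) $|w|>\eta$ somewhere in $B_{b+2}(y)$.

Types (a) and (b) do not depend on $u$. Along a fixed chain, the events (a) are independent, and (16) applies to the events (b). By Proposition 2, the probability that one of these two types occurs at $n/3$ or more sites of the chain is at most
$$2^n\Big(e^{-2^{-14}pb\,n/(3r)}+\big((2b+3)^2C_2\eta\big)^{n/3}\Big).$$
Choose first $b$ large and then $\eta$ small, so that the sum of this bound over all $n$-chains is at most $2N^2e^{-n}$.

Next fix an integer $n_0>3C_1/\eta^2$, and put $\ell=n_0s'$ and $\lambda_0=1/\ell$. For $n_0$ consecutive sites of a chain, the sets $B_{b+2}(y_i)$ are disjoint and lie in one $B_\ell(y)$. By (15), fewer than a third of these sites are of type (c), whichever stationary point $u$ is considered.

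Let $n$ be the least multiple of $n_0$ with $n\ge4\log N$. With probability at least $1-1/N$, no stationary point has an $n$-chain of irregular sites. Proposition 4 then applies as soon as the overlap is at least $\max\{2\ell,\ ns'+b+2r\}=O(\log N)$. $\square$

*Remark 1.* Case 1 has a counterpart for non-smooth regularizers $\|Su\|_1$, where $S$ is any convolution, such as a discrete Laplacian. Take $T=I$, $\gamma=0$, $g_S=0$ and $g_T=g_0+\sigma\xi$. Then (13) holds with $\bar u=g_T$. In lexicographic order, each row of $S$ involves a pixel that no earlier row involves. So each event $|(Sg_T)(j)|>C_0$ has conditional probability at least some $p>0$ given the earlier ones. This again provides a $p$-random set $Y$, and the conclusion follows as before.

## 4 Examples of Failure

We show that neither the noise nor the logarithmic overlap can be dispensed with. Let $d\ge2$, and let $S$ be a blur whose kernel has support points with $z_1=0$ and with $z_1=r$. Let $T=A$, $g_S=g_T=g$, $\alpha_S>0$ and $\gamma\ge0$, and let $\varphi$ be smooth. Consider two stripes sharing $w$ layers,
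$$\Omega_1=\{x_1\le s+w\},\qquad\Omega_2=\{x_1>s\},\qquad r\le s\le N-r-w.$$
They have overlap $\lfloor w/2\rfloor$. We say that the method *can stall* if, for some $g$, there is a stationary point that is not a minimizer. Both algorithms leave such a point fixed.

**Theorem 4.** *If $Z=\emptyset$, the method can stall whenever $(d-1)(w+r)<N$; for $d=2$ this covers every admissible $w$. If $Z$ is $p$-random, and $p$, $k$ and $c<d-1$ are fixed, then it can stall with probability tending to one as $N\to\infty$ in each of the following cases:*

1. *$w<r(1-p)/p$;*
2. *$k(z)=k_1(z_1)k_2(z_2,\dots,z_d)$, as for a truncated Gaussian, and $w\le c\log N/|\log(1-p)|$;*
3. *$k$ equals $1/2$ at $0$ and at $(r,0,\dots,0)$, and $w\le c\,r\log N/|\log(1-p)|$.*

*Proof.* Let $\Lambda_c=\{j\in\Lambda:s-r<j_1\le s+w\}$. We first show that the method can stall if some $\mu\ne0$, supported in $\Lambda_c\setminus Z$, satisfies $S^*\mu=0$ on $\Omega_1\cap\Omega_2$.

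The vector $f=1_{\Omega_1}A^*\mu$ equals $A^*\mu$ on $\Omega_1$ and vanishes on $\Omega_2$. Suppose that $f=A^*\tilde\mu$. Applying (1) to the largest support point of $\tilde\mu$ gives $\tilde\mu=0$ on $\Lambda_c$. Applying it to the smallest support point of $\mu-\tilde\mu$ gives $\mu=\tilde\mu$ on $\Lambda_c$, a contradiction.

So $f$ is not in the range of $A^*$, although it agrees on each $\Omega_i$ with some $A^*\mu^i$. Since $A1=1$, we may add an element of that range so that $f$ also has mean zero.

For small $t>0$, the functional $\Phi(u)+\gamma\|u\|^2-t\langle f,u\rangle$ has a minimizer $u$, because $\Phi$ grows linearly modulo constants. With $g=Au$ we obtain
$$\partial J(u)=\{tf+A^*m:\|m\|_\infty\le\alpha_S\}.$$
This set does not contain $0$. For small $t$, however, the choice $m=-t\mu^i$ gives an element that vanishes on $\Omega_i$. Hence $u$ is stationary and is not a minimizer.

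It remains to find $\mu$. There are $wN^{d-1}$ equations, and $|\Lambda_c|=(w+r)(N-r)^{d-1}$. For $Z=\emptyset$ the unknowns outnumber the equations by Bernoulli's inequality. In case 1 they do so with probability tending to one, by the law of large numbers.

In case 2, $\Lambda_c$ is the disjoint union of $(N-r)^{d-1}$ lines in the first coordinate direction. Each avoids $Z$ with probability $(1-p)^{w+r}\ge(1-p)^rN^{-c}$, so with probability tending to one some line avoids $Z$. On that line the product form leaves $w$ equations for $w+r$ unknowns.

In case 3 we use only every $r$-th site of a line, at most $w/r+2$ sites, and give $\mu$ alternating signs there. The same probability estimate applies. $\square$

*Remark 2.* Theorem 2 is uniform in the data, and in this form it cannot extend to unsmoothed TV. Let $S$ be a blur, $Z\ne\Lambda$, $T=A$, $\alpha_S=\gamma=0$ and $\varphi(t)=t$, and let $g_T$ be a small positive constant. Since TV is a norm on $V_i$ whenever $\Omega_i\ne\Omega$, the point $u=0$ is stationary for any decomposition into proper subsets, but it is not a minimizer. Whether the restriction $\lambda\le\lambda_0$ in Theorem 3 can be removed remains open.
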